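\documentclass[10pt,a4paper]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,subcaption,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{property}{Property}[section]

\newcommand{\NP}{\mathcal N\mathcal P}
\newcommand{\dv}{d_{val}}
\newcommand{\ds}{d_{struct}}
\newcommand{\F}{\mathcal F}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}
\newcommand{\problem}[3]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{%
\textsc{#1}\\[2pt]
\begin{tabular}{p{0.09\textwidth}p{0.80\textwidth}}
Input: & #2\\[2pt]
Output: & #3
\end{tabular}}}\par\medskip}

\title{A short proof of the complexity of solution robustness\\ in network flow problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
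\maketitle

\hrule
\vspace{.15cm}
\begin{small}
\noindent\textbf{Abstract}
\vspace{.15cm}

In \textit{solution robustness}, the price paid when a scenario occurs is the
distance between the planned solution and its repaired version. Ales and Elloumi
classified the resulting \textit{proactive} and \textit{reactive} problems, under
two distances $\dv$ and $\ds$, for integer min-cost flows with uncertain arc
demands and for integer max-flows with uncertain capacities. Six of the eight
problems are NP-hard and two are polynomial. Their proof uses four reductions,
three from $3$-SAT and one from $3$-Partition.

We give a simpler proof of the whole classification. Replacing each arc by three
arcs turns uncertain capacities into uncertain demands and multiplies each
distance by a constant. Hardness is therefore needed for max-flows only, where
each distance takes a few lines from Set Cover. The hard instances are acyclic and
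have polynomially bounded data. As a complement, we show that one scenario already
makes the proactive problems NP-hard for $\dv$.
\vspace{.3cm}

\noindent\textit{Keywords:} Solution robustness; Network flows; NP-hardness; Set Cover.
\end{small}
\vspace{.3cm}
\hrule

\section{Introduction}

A flow that serves as an operating plan has to be repaired when the data of the
network change. If every modification is expensive, the repaired flow should stay
close to the plan. One can look for the closest repair after the change has
happened, or choose the plan beforehand so that the foreseeable repairs are small.
Ales and Elloumi~\cite{AE} formalized these two tasks and determined their
complexity for two flow problems and two distances.

Their proof builds one reduction for each flow problem and each distance. In this
paper we obtain the same theorem from two observations. First, an upper bound on
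the flow $x_a$ of an arc is a lower bound on $U-x_a$, for any constant $U$. If $U$
is \emph{strictly} larger than all the capacities, an arc carrying $U-x_a$ is
never empty, so it does not affect a comparison of supports. This makes the two
min-cost flow reductions unnecessary. Second, the max-flow problems are covering
problems in a direct way, so no gadgets for variables, literals or clauses are
required.

Section~\ref{sec:def} recalls the problems, states the theorem and compares our
proof with earlier work. Section~\ref{sec:mf} proves hardness for max-flows.
Section~\ref{sec:mcf} carries it over to min-cost flows and settles the polynomial
cases. The appendix contains the one-scenario strengthening, on which nothing else
depends.

\section{Reactive and proactive problems}
\label{sec:def}

Solutions are vectors of $\mathbb N^A$, where $A$ is the arc set of a digraph. The
\textit{nominal problem} has a feasible set $X$ and a set of optimal solutions
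$X^*\subseteq X$. Each \textit{scenario} $\xi$ of a finite set $\mathcal S$ has a
feasible set $X_\xi$ and a weight $w_\xi>0$.

\subsection{Reactive and proactive solutions}

Fix a distance $d$. The \textit{reactive problem} $P^r$ receives a solution
$x\in X$ and one scenario $\xi$. The \textit{proactive problem} $P^p$ chooses $x$
itself among the nominal optima:
\[
P^r:\quad \min_{y\in X_\xi} d(x,y),
\qquad\qquad
P^p:\quad \min_{x\in X^*}\ \sum_{\xi\in\mathcal S} w_\xi \min_{y\in X_\xi} d(x,y).
\]
In both cases the objective is called the \textit{solution cost}. A scenario
solution $y$ only has to be feasible. In~\cite{AE} the nominal optimal value is
supplied with the input of $P^p$. For flows this makes no difference, since that
value is computable in polynomial time.

\subsection{The two distances and the complexity theorem}

We say that $x$ \textit{uses} arc $a$ if $x_a>0$.

\begin{definition}[\cite{AE}]
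The \emph{distance in values} is $\dv(x,y)=\sum_{a\in A}|x_a-y_a|$. The
\emph{distance in structure} $\ds(x,y)$ is the number of arcs used by exactly one
of $x$ and $y$.
\end{definition}

We write $MF$ for the max-flow problem with uncertain capacities
(Section~\ref{sec:mf}) and $MCF$ for the min-cost flow problem with uncertain arc
demands (Section~\ref{sec:mcf}). A subscript indicates the distance. The following
statement gathers all the complexity results of~\cite[Tables 1 and 3]{AE}.

\begin{theorem}[Ales and Elloumi]
\label{th:main}
For $P=MF$ and for $P=MCF$:
\begin{itemize}
\item $P^p_{\dv}$ is $\NP$-hard;
\item $P^p_{\ds}$ is $\NP$-hard, even with one scenario, and $P^r_{\ds}$ is $\NP$-hard;
\item $P^r_{\dv}$ is polynomial.
\end{itemize}
\end{theorem}

Table~\ref{tab} shows where each case is proved. All our hard instances have unit
weights, polynomially bounded integer data and an acyclic digraph without parallel
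arcs. In particular, hardness holds in the strong sense.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
\textbf{Problem} & \textbf{Distance} & \textbf{Complexity} & $MF$ & $MCF$\\\hline
Proactive & $\dv$ & $\NP$-hard & Theorem~\ref{th:val} & Corollary~\ref{cor:hard}\\
Proactive, $1$ scenario & $\ds$ & $\NP$-hard & Theorem~\ref{th:struct} & Corollary~\ref{cor:hard}\\
Reactive & $\ds$ & $\NP$-hard & Theorem~\ref{th:struct} & Corollary~\ref{cor:hard}\\
Reactive & $\dv$ & Polynomial & Corollary~\ref{cor:poly} & Property~\ref{pr:poly}\\\hline
\end{tabular}
\caption{The eight cases of Theorem~\ref{th:main}.}
\label{tab}
\end{table}

We rely on two classical facts only. The first is that, for a min-cost flow problem
with integer data, one can find an optimal integer flow or detect infeasibility in
polynomial time~\cite{AMO}. The second is the $\NP$-completeness of the following
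problem~\cite{Karp}.

\problem{Set Cover}
{A set $E$ of $n\ge1$ elements, a family $\F$ of nonempty subsets of $E$ whose
union is $E$, and an integer $k$ with $1\le k\le|\F|$.}
{Decide whether $E$ is the union of $k$ (equivalently, at most $k$) members of $\F$.}

\subsection{Literature review}

The closest work is~\cite{AE}, whose journal version is~\cite{AE2}. We know of no
proof of Theorem~\ref{th:main} by other authors, and our comparisons refer
to~\cite{AE}. Its four reductions (Theorems 3.1, 3.3, 4.1 and 4.2 there) use
networks with six, three, six and nine families of arcs. Our two Set Cover networks
have three and five families, and one three-arc substitution replaces both min-cost
flow constructions. We keep three ideas from~\cite{AE}: one scenario per constraint
for $\dv$; rewarding a scenario flow for reusing nominal arcs; and making the
nominal optimum unique, so that one instance serves both problems for $\ds$.

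Our other ingredients also have precedents. Set Cover reductions appear for
two-stage selection problems in the work of Kasperski and
Zieli\'nski~\cite[Theorem 6]{KZ} and of Goerigk, Kasperski and
Zieli\'nski~\cite[Theorem 4]{GKZ}, where each element becomes a scenario. Networks
with one layer of sets and one layer of elements are the usual route to the
hardness of fixed-charge flows (see~\cite[problem ND32]{GJ}). The substitution of
Section~\ref{sec:transfer} is a variant of the textbook arc reversal and capacity
removal~\cite[Section 2.4]{AMO}. What we add is that it can be made to scale both
distances exactly, in all scenarios at once. The polynomial case is not new:
\cite{AE} cites the linearization of convex arc costs~\cite[Section 14.3]{AMO},
which we write out for completeness.

\section{Solution robustness for the max-flow problem with uncertain arc capacities}
\label{sec:mf}

\problem{Max-Flow Problem}
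{A digraph $G=(V,A)$, two distinct nodes $s$ and $t$, and capacities $u\in\mathbb N^A$.}
{Among the vectors $x\in\mathbb N^A$ with $x\le u$ and with inflow equal to outflow
at each node other than $s$ and $t$, one whose \textit{value} (net inflow at $t$)
is maximum.}

A scenario $\xi$ replaces $u$ by a vector $u^\xi\in\mathbb N^A$. We identify a path
from $s$ to $t$ with the flow sending one unit along it. In both reductions,
$I_{SC}=(E,\F,k)$ is an instance of Set Cover and all weights are $1$. The two
networks are drawn in Figure~\ref{fig}.

\begin{figure}[H]
\centering
\begin{subfigure}[b]{0.42\textwidth}
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[v] (s) at (0,0) {$s$};
\node[v] (r) at (1.4,0) {$r$};
\node[v] (A) at (2.8,0.8) {$F_1$};
\node[v] (B) at (2.8,-0.8) {$F_2$};
\node[v] (t) at (4.2,0) {$t$};
\draw[->] (s) -- node[above] {$k$} (r);
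\foreach \x/\y in {r/A,r/B,A/t,B/t} \draw[->] (\x) -- (\y);
\end{tikzpicture}
\caption{Distance $\dv$.}
\end{subfigure}\hfill
\begin{subfigure}[b]{0.54\textwidth}
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[v] (s) at (0,0) {$s$};
\node[v] (r) at (1.4,0) {$r$};
\node[v] (A) at (2.8,0.8) {$F_1$};
\node[v] (B) at (2.8,-0.8) {$F_2$};
\node[v] (e1) at (4.2,0.9) {$1$};
\node[v] (e2) at (4.2,0) {$2$};
\node[v] (e3) at (4.2,-0.9) {$3$};
\node[v] (t) at (5.6,0) {$t$};
\foreach \x/\y in {s/r,r/A,r/B,A/e1,A/e2,B/e2,B/e3,e1/t,e2/t,e3/t}
  \draw[->] (\x) -- (\y);
\draw[->,dashed] (s) to[bend left=20] (A);
\draw[->,dashed] (s) to[bend right=20] (B);
\end{tikzpicture}
\caption{Distance $\ds$. Shortcuts are dashed.}
\end{subfigure}
\caption{The networks for $E=\{1,2,3\}$, $F_1=\{1,2\}$ and $F_2=\{2,3\}$.}
\label{fig}
\end{figure}

\subsection{Complexity with distance $\dv$}

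\begin{theorem}
\label{th:val}
$MF^p_{\dv}$ is $\NP$-hard.
\end{theorem}

\begin{proof}
The nominal flow will choose $k$ sets, and each scenario will test one element.

\step{Construction of $I_{MF}$}
The network is the union of the paths $\pi_F=(s,r,F,t)$ for $F\in\F$. The nominal
capacity is $k$ on $(s,r)$ and $1$ elsewhere. For each $e\in E$, scenario $\xi_e$
gives capacity $0$ to the arcs $(F,t)$ with $e\notin F$, and capacity $1$ to all
other arcs, including $(s,r)$.

\step{Solving $I_{SC}$ from a solution of $I_{MF}$}
The nominal maximum flows are the sums $x=\sum_{F\in K}\pi_F$ with $K\subseteq\F$
and $|K|=k$. The feasible flows of $\xi_e$ are the empty flow and the paths $\pi_F$
with $e\in F$. The empty flow is at distance $3k$ from $x$. A path $\pi_F$ is at
distance $3k-3$ if $F\in K$, and $3k+1$ otherwise. Thus $\xi_e$ costs $3k-3$ if $K$
covers $e$, and $3k$ if it does not. The optimal solution cost is therefore
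$n(3k-3)$ if $I_{SC}$ is a yes-instance, and larger otherwise.
\end{proof}

\subsection{Complexity with distance $\ds$}

\begin{theorem}
\label{th:struct}
$MF^r_{\ds}$ is $\NP$-hard, and so is $MF^p_{\ds}$ with one scenario.
\end{theorem}

\begin{proof}
This time the sets will be chosen by the scenario flow.

\step{Construction of $I_{MF}$}
The network is the union of the paths $(s,r,F,e,t)$ for $e\in F\in\F$, together
with a \textit{shortcut} $(s,F)$ for each $F\in\F$. Let $x$ be the sum of all these
paths. It uses every arc except the shortcuts; let $D$ be the number of arcs it
uses. The nominal capacities are $u=x$. The only scenario gives capacity $0$ to
$(s,r)$, capacity $1$ to each arc $(e,t)$, and capacity $n$ to all other arcs.

\step{Solving $I_{SC}$ from a solution of $I_{MF}$}
If $x'\neq x$ is a nominal flow, then $x-x'$ is a nonzero flow in an acyclic
network, so it has positive value. Hence $x$ is the unique nominal maximum flow,
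and the proactive problem is the reactive problem with input $x$.

Let $y$ be a scenario flow. Let $K$ be the family of sets whose shortcut it uses,
and let $W$ be the set of elements $e$ for which it uses $(e,t)$. No flow crosses
$r$. By integrality, each $e\in W$ receives its unit through exactly one arc
$(F,e)$, and then $F\in K$. So $K$ covers $W$, and $y$ uses exactly $2|W|$ of the
arcs used by $x$, plus $|K|$ shortcuts. Therefore
\[
\ds(x,y)=D-2|W|+|K|=(D-2n)+|K|+2\,|E\setminus W|.
\]
If this is at most $D-2n+k$, adding to $K$ one set for each element of
$E\setminus W$ gives a cover of size at most $k$. Conversely, given such a cover,
send one unit along $(s,F,e,t)$ for each $e\in E$, where $F$ is a set of the cover
containing $e$. This scenario flow has $W=E$ and $|K|\le k$. So $I_{SC}$ is a
yes-instance exactly when the optimal solution cost is at most $D-2n+k$.
\end{proof}

\section{Solution robustness for the min-cost flow problem with uncertain arc demands}
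\label{sec:mcf}

\problem{Min-Cost Flow Problem}
{A digraph $G=(V,A)$, arc demands $\ell\in\mathbb N^A$, capacities
$u\in\mathbb N^A$, arc costs $c_a\ge0$, and node balances $b\in\mathbb Z^V$.}
{Among the vectors $x\in\mathbb N^A$ with $\ell\le x\le u$ and with net outflow
$b_v$ at each node $v$, one whose cost $\sum_a c_ax_a$ is minimum.}

A scenario $\xi$ replaces $\ell$ by a vector $\ell^\xi\in\mathbb N^A$ and changes
nothing else.

\subsection{From uncertain capacities to uncertain demands}
\label{sec:transfer}

The two flow problems are treated separately in~\cite{AE} because their uncertainty
bears on different data. The next theorem removes this obstacle.

\begin{theorem}
\label{th:transfer}
For either distance $d$, problem $MF^p_d$ reduces in polynomial time to $MCF^p_d$,
with the same number of scenarios and the same weights, and $MF^r_d$ reduces in
polynomial time to $MCF^r_d$.
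\end{theorem}

\begin{proof}
Let $I_{MF}$ be an instance on a digraph $G=(V,A)$. Let $U$ be one more than its
largest capacity, over the nominal data and all scenarios.

\step{Construction of $I_{MCF}$}
Replace each arc $a=(i,j)$ by two new nodes $p_a$, $q_a$ and the three arcs
\begin{equation}
\label{eq:gadget}
i\ \xrightarrow{\quad x_a\quad}\ q_a\ \xleftarrow{\quad U-x_a\quad}\ p_a\
\xrightarrow{\quad x_a\quad}\ j,
\end{equation}
where the labels are the intended flows. Then merge $s$ and $t$ into one node. Set
$b_{p_a}=U$, $b_{q_a}=-U$, and $b_v=0$ at all other nodes. All capacities are $U$.
The middle arc of~\eqref{eq:gadget} has nominal demand $U-u_a$ and demand
$U-u^\xi_a$ in scenario $\xi$. The outer arcs always have demand $0$. The middle
arc costs $1$ if $a$ enters $t$ in $G$, the left arc costs $1$ if $a$ leaves $t$ in
$G$, and all other costs are $0$.

\step{Solving $I_{MF}$ from a solution of $I_{MCF}$}
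The balances at $p_a$ and $q_a$ say precisely that a flow has the
form~\eqref{eq:gadget} for some $x\in\{0,\dots,U\}^A$. Call this flow $\hat x$. The
demand of the middle arc then reads $x_a\le u_a$, or $x_a\le u_a^\xi$ in scenario
$\xi$. The balances at the nodes of $V\setminus\{s,t\}$ are the conservation
equations for $x$. They imply the balance at the merged node, because the net
outflows of $x$ sum to zero over $V$. Hence $x\mapsto\hat x$ is a bijection between
the feasible flows of the two instances, nominally and in each scenario.

The cost of $\hat x$ is
$\sum_{a\text{ enters }t}(U-x_a)+\sum_{a\text{ leaves }t}x_a$, which is a constant
minus the value of $x$. So the nominal optima correspond. Finally, every feasible
flow uses all the middle arcs, since their demands are positive. For any two
nominal or scenario flows $x$ and $y$ we thus have
\[
\dv(\hat x,\hat y)=3\,\dv(x,y)
\qquad\text{and}\qquad
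\ds(\hat x,\hat y)=2\,\ds(x,y).
\]
Optimal proactive solutions therefore correspond, and so do the optimal reactive
solutions for the inputs $x$ and $\hat x$.
\end{proof}

The new digraph has no parallel arcs. It is also acyclic: each arc leaves some
$p_a$ or enters some $q_a$, while no arc enters $p_a$ or leaves $q_a$.
Theorems~\ref{th:val}, \ref{th:struct} and~\ref{th:transfer} now give the remaining
hardness results.

\begin{corollary}
\label{cor:hard}
$MCF^p_{\dv}$ and $MCF^r_{\ds}$ are $\NP$-hard, and so is $MCF^p_{\ds}$ with one
scenario.
\end{corollary}

\subsection{Complexity of the reactive problems with distance $\dv$}

\begin{property}
\label{pr:poly}
$MCF^r_{\dv}$ is polynomial.
\end{property}

\begin{proof}
Let $x$ be the given nominal flow. We may assume $\ell^\xi\le u$, as the scenario
is infeasible otherwise. Put $z_a=\max(x_a,\ell^\xi_a)$. Every scenario flow $y$
satisfies $\dv(x,y)=\dv(x,z)+\dv(z,y)$, so it suffices to minimize $\dv(z,y)$.

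Replace each arc $a$ by a forward copy of capacity $u_a-z_a$ and a backward copy of
capacity $z_a-\ell^\xi_a$, both with cost $1$ and demand $0$. Subtract from each
$b_v$ the net outflow of $z$ at $v$. A feasible flow of this network, with forward
part $g$ and backward part $h$, gives a scenario flow $y=z+g-h$ with
$\dv(z,y)\le\sum_a(g_a+h_a)$. Every scenario flow $y$ arises in this way with
equality, by taking for $g$ and $h$ the positive and negative parts of $y-z$. One
min-cost flow computation thus solves the problem.
\end{proof}

Theorem~\ref{th:transfer} then yields the last case of Theorem~\ref{th:main}.

\begin{corollary}
\label{cor:poly}
$MF^r_{\dv}$ is polynomial.
\end{corollary}

\section*{Conclusion}

The classification of Ales and Elloumi follows from two short Set Cover reductions
and one substitution of arcs. The proof also locates the difficulty. For $\dv$ the
cover is chosen by the nominal flow, and the problem becomes easy once that flow is
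fixed. For $\ds$ the cover is chosen by the repair, so fixing the nominal flow does
not help.

The substitution scales all solution costs by a constant, so it preserves
approximation ratios. A study of approximability could therefore seek lower bounds
for max-flows and algorithms for min-cost flows, and each result would apply to
both problems.

\section*{Appendix}
\appendix
\section{One scenario is enough for distance $\dv$}

The reductions for $\dv$, here and in~\cite{AE}, use an unbounded number of
scenarios. This can be avoided. The next result is a flow analogue of the known
hardness of finding two perfect matchings, in two graphs, with many common
edges~\cite{CTW,FHLW}.

\begin{theorem}
$MF^p_{\dv}$ is $\NP$-hard with one scenario and capacities in $\{0,1\}$, and
$MCF^p_{\dv}$ is $\NP$-hard with one scenario.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:transfer}, only the first claim needs a proof. We reduce from
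$3$-Dimensional Matching, which is $\NP$-complete~\cite{Karp}. An instance
$I_{3DM}$ consists of disjoint sets $E_0,E_1,E_2$ of size $n$ and a set of triples
$T\subseteq E_0\times E_1\times E_2$. It asks whether $T$ contains $n$ pairwise
disjoint triples.

\step{Construction of $I_{MF}$}
Take a copy $e'$ of each $e\in E_0$. The network is the union of the paths
\[
\pi^i_\tau=(s,e_0',e_0,\tau,e_i,t),\qquad \tau=(e_0,e_1,e_2)\in T,\quad i\in\{1,2\}.
\]
The arcs from $E_2$ to $t$ have nominal capacity $0$, and the arcs from $E_1$ to
$t$ have capacity $0$ in the scenario. All other capacities are $1$.

\step{Solving $I_{3DM}$ from a solution of $I_{MF}$}
The nominal flows are the sums $x=\sum_{\tau\in M_1}\pi^1_\tau$ and the scenario
flows are the sums $y=\sum_{\tau\in M_2}\pi^2_\tau$, where $M_i\subseteq T$ and no
two triples of $M_i$ share an element of $E_0\cup E_i$. If the nominal maximum
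value is below $n$, which can be tested in polynomial time, then $I_{3DM}$ is a
no-instance.

Otherwise every nominal optimum has $|M_1|=n$ and saturates the first two of the
five layers of arcs. Each of these two layers contributes $n-|M_2|$ to $\dv(x,y)$.
The third contributes $|M_1\triangle M_2|$. On each of the last two, $x$ and $y$
use disjoint arcs, which contributes $n+|M_2|$. Hence
\[
\dv(x,y)=4n+|M_1\triangle M_2|.
\]
The optimal solution cost is $4n$ exactly when we can take $M_1=M_2$, that is, when
$T$ contains $n$ pairwise disjoint triples.
\end{proof}

\end{document}
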